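\documentclass{amsart}

\usepackage{amsmath,amsthm}
\usepackage{amssymb,amsfonts}

\newcommand{\R}{\mathbf{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Span}{\operatorname{Span}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\title[Futures markets with analytic local volatility]{Finite-dimensional realizations and optimal portfolios in futures markets with analytic local volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study futures curves driven by finitely many Brownian motions, where the volatility of each contract is a nowhere vanishing real analytic function of its own price and time to maturity. We find all such models which have a finite-dimensional realization. Suppose that, for one continuous initial curve and at one positive date, the curve lies in a finite-dimensional set with positive probability. Then an increasing, maturity dependent change of the price variable makes the model linear with quasi-exponential coefficients, or projective, or a one-factor diffusion on the maturities concerned. Conversely, each of these models has a realization. A local version holds for seasonal and stochastic volatility with analytic data. In a complete market whose market price of risk is a bounded, nonconstant analytic function of a benchmark price, utility maximization reduces to a finite-dimensional control problem exactly for the models on this list.
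\end{abstract}

\maketitle

\section{Introduction}

A commodity exchange quotes futures prices for many delivery dates at once, so the state variable of an investor is a whole curve. Benth and Lempa \cite{BL} showed how to turn her portfolio problem into an ordinary stochastic control problem when this curve has a finite-dimensional realization, that is, when it is a deterministic function of time and of a finite-dimensional diffusion. Their realizations are affine, which forces the volatility to take values in a fixed finite-dimensional space of curves. This leaves out the lognormal model and, more generally, the \emph{local volatility} models
\begin{equation}\label{SPDE}
df_t(y)=\partial_yf_t(y)\,dt+\sum_{j=1}^n\sigma_j(y,f_t(y))\,dW^j_t,
\end{equation}
where $y$ is the time to maturity and the volatility of a contract depends on its own price. For pointwise specifications of this kind, see \cite{BK,DL}.

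The purpose of this paper is to decide which of the models \eqref{SPDE} are finite-dimensional, and for which of them the portfolio problem can be reduced. Bj\"ork and Svensson \cite{BS} gave a Lie algebraic criterion for the existence of realizations of interest rate models. It was carried over to futures in \cite{BBL}, where it is also shown that among models with spot dependent volatility only the affine ones generically have a spot price realization. Filipovi\'c and Teichmann \cite{FT1,FT2} proved that realizations which exist for an open set of initial curves are affine, provided that the volatility depends nondegenerately on finitely many linear functionals of the curve; see \cite{Tappe} for a direct approach to affine realizations. They also showed that, for interest rates, a local volatility with one Brownian motion and generic two-dimensional realizations is that of Vasicek \cite[Theorem 5.1]{FT1}. Futures behave differently. Kr\"uhner and Xu \cite{KX} give a non-affine example, and prove that a family of futures curves is affine if it is compatible with every diffusion coefficient. At the other extreme, Baudoin and Teichmann \cite{BT} obtain joint densities of all orders under a H\"ormander condition. To our knowledge, the functions $\sigma$ for which \eqref{SPDE} has a realization have not been determined, even when one asks for a realization at every initial curve.

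There are two main results. The first, Theorem \ref{main}, is a complete and global classification for nowhere vanishing analytic $\sigma$. It assumes only that, for \emph{one} continuous initial curve and at \emph{one} date, the prices over some interval of maturities lie in a finite-dimensional set with positive probability. It concludes that an increasing change of the price variable turns \eqref{SPDE} into a linear equation with quasi-exponential coefficients, into an equation of Riccati type whose state moves on the universal cover of $SL_2(\R)$, or into a single scalar diffusion shared by these maturities. The first two types have realizations at all initial curves. Thus a realization which really needs two or more factors is never peculiar to its initial curve. If the contracts have deterministic and imperfect correlations, the only possibility is that the spot price is a nondecreasing function of a Gaussian process, as in Barlow's model \cite{Barlow}. Theorem \ref{SV} gives a version for seasonal and stochastic volatility; it is local in time and maturity and needs an analytic initial curve. The second main result, Theorem \ref{portfolio}, concerns a complete market in which the market price of risk is a bounded, nonconstant analytic function of one benchmark price. The portfolio problem reduces to finite dimensions for the models on our list. For every other model in the class, and every utility function that we consider, it has no classical finite-dimensional solution. Jumps, and volatilities which also depend on rolling benchmark prices, are not treated.

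Some of our tools are classical. The density argument is Bismut's \cite{Bismut}, in the form used in \cite{BT}. The normal forms are a global version of a part of Lie's classification of vector fields in the plane, see \cite{GKO}, and the solution of an equation by a group-valued process is the stochastic Lie--Scheffers construction, see \cite{LO}. The passage from a single curve to the whole model is made in Propositions \ref{rigidity} and \ref{rankone}. The first of these is close in spirit to Cartan's bound on the symmetries of a planar web \cite{Cartan}.

Section 2 describes the market and the optimization problem. Section 3 contains the classification. Section 4 applies it to portfolios.

\section{The Portfolio Problem}

\subsection{Futures Prices with Local Volatility}
Let $W$ be an $n$-dimensional Brownian motion under a martingale measure $\mathbf{Q}$, with augmented natural filtration $(\mathcal F_t)$. Prices take values in an open interval $J\subset\R$. We put $D=(0,\infty)\times J$, with coordinates $(y,p)$, and let $\sigma=(\sigma_1,\dots,\sigma_n):D\to\R^n$. Equation \eqref{SPDE} is understood in the mild sense, one maturity at a time. That is, $f_t(y)=F_t(t+y)$, where
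\begin{equation}\label{SDE}
dF_t(T)=\sigma(T-t,F_t(T))\cdot dW_t,\qquad F_0(T)=h(T),\qquad 0\le t<T.
\end{equation}
The Stratonovich drift of this equation is $\sigma_0=-\frac12\sum_{j=1}^n\sigma_j\,\partial_p\sigma_j$. The next assumption is in force unless we say otherwise.

\begin{assumption}\label{A1}
\begin{itemize}
\item[(1)] The function $\sigma$ is real analytic and nowhere zero on $D$.
\item[(2)] The initial curve $h:(0,\infty)\to J$ is continuous.
\item[(3)] The solutions of \eqref{SDE} have a $J$-valued version which is continuous in $(t,T)$.
\end{itemize}
\end{assumption}

Part (3) holds, for example, if $J=\R$ and $\sigma$ has bounded first derivatives.

\subsection{Portfolios and Wealth}
Fix a horizon $\tau>0$, an interest rate $r$ and a benchmark time to maturity $y_*>0$. The market price of risk is $\psi_t=\psi(f_t(y_*))$. The following assumption is used only for the portfolio problem.

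\begin{assumption}\label{A2}
\begin{itemize}
\item[(1)] The function $\psi:J\to\R^n$ is bounded, analytic and not constant.
\item[(2)] There are $y_1,\dots,y_n>0$ such that the matrix $\Theta_t$ with columns $\sigma(y_i,f_t(y_i))$ is invertible for almost every $(t,\omega)$.
\end{itemize}
\end{assumption}

Part (2) says that $n$ rolling contracts complete the market. It is automatic if $n=1$, or if $\sigma(y,p)=s(y,p)\rho(y)$ with $s$ scalar and $\rho_1,\dots,\rho_n$ linearly independent. A constant $\psi$ is excluded because the value function would then be Merton's and would not involve the curve.

The market measure $\mathbf P$ is the equivalent measure under which $\hat W_t=W_t-\int_0^t\psi_s\,ds$, $t\le\tau$, is a Brownian motion. As in \cite{BL}, positions $\gamma^i_t$ in the contracts with times to maturity $y_i$ generate the wealth
\begin{equation}\label{wealth}
dX_t=rX_t\,dt+\pi_t\cdot(\psi_t\,dt+d\hat W_t),\qquad \pi_t=\Theta_t\gamma_t,\qquad X_0=x_0>0.
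\end{equation}
Portfolios spread over more contracts give an equation of the same form. We may therefore take the exposure $\pi$ as the control. It is admissible if it is progressively measurable, has square integrable paths and keeps $X$ nonnegative.

\subsection{The Optimization Problem}
By a utility function we mean a strictly increasing, strictly concave $C^1$ function $\mathcal U$ on $(0,\infty)$ with $\mathcal U'(0+)=\infty$, $\mathcal U'(\infty)=0$ and $(\mathcal U')^{-1}(\ell)\le C(1+\ell^{-k})$ for some $C,k>0$. The value function is
\[ V_t(x)=\operatorname*{ess\,sup}_\pi\mathbf E^{\mathbf P}\left[\mathcal U(X_\tau)\,|\,\mathcal F_t\right],\qquad X_t=x. \]
Let $\zeta$ be the state price density, so that $d\zeta_t=-\zeta_t(r\,dt+\psi_t\cdot d\hat W_t)$ and $\zeta_0=1$, and put $\tilde{\mathcal U}(\ell)=\sup_x(\mathcal U(x)-\ell x)$. Since $\psi$ is bounded, $\zeta_\tau$ has moments of all real orders, and the martingale method for complete markets applies, see \cite[Chapter 3]{KS}. For a constant $\ell_0>0$, the optimal wealth $X^*$ satisfies $X^*_\tau=(\mathcal U')^{-1}(\ell_0\zeta_\tau)$, the process $\zeta X^*$ is a $\mathbf P$-martingale, and
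\begin{equation}\label{dual}
V_t(x)=\min_{\ell>0}\left\{\mathbf E^{\mathbf P}\big[\tilde{\mathcal U}(\ell\zeta_\tau/\zeta_t)\,|\,\mathcal F_t\big]+\ell x\right\},\qquad V_t'(X^*_t)=\ell_0\zeta_t .
\end{equation}
The question is whether these quantities can be computed from finitely many state variables.

Call a function of $(t,z)$, defined on a relatively open subset of the product of a time interval and $\R^d$, \emph{regular} if it is $C^\infty$ in $z$ and if it and all its $z$-derivatives are jointly continuous. A \emph{diffusion} is a solution of
\begin{equation}\label{diffusion}
dZ_t=\beta(t,Z_t)\,dt+\kappa(t,Z_t)\,dW_t
\end{equation}
with regular coefficients and deterministic $Z_0$, which stays in the domain of its coefficients. The dimension $d$ is arbitrary.

\begin{definition}\label{reduction}
\begin{itemize}
\item[(A)] The portfolio problem has a \emph{finite-dimensional reduction} if $\psi_t=\Psi(t,Z_t)$ on $[0,\tau)$ for a diffusion $Z$ and a regular function $\Psi$.
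\item[(B)] For given $\mathcal U$ and $x_0$, it has a \emph{classical finite-dimensional solution} if on $[0,\tau)$ there are a diffusion $Z$ driven by $\hat W$ in place of $W$, a smooth function $V(t,x,z)$ and a regular function $\pi^*(t,x,z)$ such that $V_t(x)=V(t,x,Z_t)$ for all $x>0$ and the optimal exposure is $\pi^*(t,X^*_t,Z_t)$.
\end{itemize}
\end{definition}

In case (A), the pair $(X,Z)$ is a controlled Markov diffusion under $\mathbf P$, as in \cite{BL}. Case (B) describes what a verification theorem with smooth data delivers. In neither case is $Z$ required to determine the futures curve.

\section{Finite-dimensional Realizations}

\subsection{Three Normal Forms: A Characterization}
We use a strong and a weak notion of finite dimension.

\begin{definition}
Let $t_0>0$ and let $I\subset(t_0,\infty)$ be an open interval.
\begin{itemize}
\item[(A)] The maturities in $I$ have a \emph{finite-dimensional realization} up to $t_0$ if there are a diffusion $Z$ and regular functions $\phi_T$ such that, almost surely, $F_t(T)=\phi_T(t,Z_t)$ for all $t\le t_0$ and $T\in I$.
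\item[(B)] A set $\mathcal M$ of functions on $I$ is \emph{finite-dimensional} if the Hausdorff dimension of $\{(m(T_1),\dots,m(T_N)):m\in\mathcal M\}$ is bounded uniformly in $N$ and $T_1,\dots,T_N\in I$.
\end{itemize}
\end{definition}

Part (B) covers every family of curves with locally Lipschitz dependence on finitely many parameters. It also covers every set of finite Hausdorff dimension in a Hilbert space of curves with continuous point evaluations, such as the space used in \cite{BL}.

A \emph{price transformation} is an analytic function $\chi:D\to\R$ with $\chi_p>0$. We write $u=\chi(y,p)$ for the new variable and $p=G(y,u)$ for the inverse. The transformed prices $U_t(T)=\chi(T-t,F_t(T))$ start from $u_0(T)=\chi(T,h(T))$ and satisfy
\begin{equation}\label{U}
dU_t(T)=\tilde\sigma_0(T-t,U_t(T))\,dt+\sum_{j=1}^n\tilde\sigma_j(T-t,U_t(T))\circ dW^j_t ,
\end{equation}
where $\tilde\sigma_0=\chi_p\sigma_0-\chi_y$ and $\tilde\sigma_j=\chi_p\sigma_j$, read as functions of $(y,u)$. Equivalently,
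\begin{equation}\label{link}
G_y=\tilde\sigma_0G_u+\frac12\sum_{j=1}^n\tilde\sigma_j\,(\tilde\sigma_jG_u)_u,\qquad \sigma_j(y,G(y,u))=G_u\tilde\sigma_j\quad(j\ge1).
\end{equation}
Thus the models with given $\tilde\sigma_0,\dots,\tilde\sigma_n$ are obtained from the increasing solutions $G$ of a linear parabolic equation. Recall that a function is \emph{quasi-exponential} if its derivatives span a finite-dimensional space.

\begin{definition}
The volatility $\sigma$ is of one of the following types if some price transformation gives coefficients of the stated form.
\begin{itemize}
\item[(1)] \emph{Linear}: $\tilde\sigma_0=0$ and $\tilde\sigma_j=a_ju+v_j(y)$ for $j\ge1$, with constants $a_j$ and quasi-exponential functions $v_j$.
\item[(2)] \emph{Projective}: $\tilde\sigma_j\in\Span\{1,\cos u,\sin u\}$ for $j=0,\dots,n$.
\item[(3)] \emph{Autonomous}: $\partial_y\tilde\sigma_j=0$ for $j=0,\dots,n$.
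\end{itemize}
\end{definition}

In the projective case, \eqref{U} is a Riccati equation for $\tan(U/2)$. In the autonomous case, each $\tilde\sigma_j$ is a single analytic function of $u$ on the interval $\chi(D)$. This follows from the identity theorem, because the intervals $\chi(y,J)$ overlap for nearby $y$.

\begin{theorem}\label{main}
Let Assumption \ref{A1} hold, let $t_0>0$ and let $I\subset(t_0,\infty)$ be an open interval. The following statements are equivalent:
\begin{itemize}
\item[(A)] Either $\sigma$ is of linear or projective type, or it is autonomous under a price transformation for which $u_0$ is constant on $I$.
\item[(B)] The maturities in $I$ have a finite-dimensional realization up to $t_0$.
\item[(C)] Some finite-dimensional set contains $F_{t_0}|_I$ on an event of positive probability.
\end{itemize}
For the linear and projective types, one diffusion realizes all maturities at all times, for every initial curve satisfying Assumption \ref{A1}.
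\end{theorem}

\begin{proof}[Proof of sufficiency]
We show (A)$\Rightarrow$(B)$\Rightarrow$(C) and the last assertion.

For the linear type, let the column vector $w$ be a basis of the span of the $v_j$ and their derivatives. Write $w'=\mathbf Aw$ and $v_j=b_j\cdot w$, and let
\[ dM_t=\sum_ja_jM_t\circ dW^j_t,\qquad dY_t=\mathbf A^\top Y_t\,dt+\sum_j(a_jY_t+b_j)\circ dW^j_t, \]
with $M_0=1$ and $Y_0=0$. Then $M_tu_0(T)+Y_t\cdot w(T-t)$ solves \eqref{U}. By uniqueness and continuity in $T$,
\begin{equation}\label{linear}
f_t(y)=G\big(y,\,M_t\,u_0(t+y)+Y_t\cdot w(y)\big).
\end{equation}

For the projective type, the vector fields $\partial_u$, $\cos u\,\partial_u$ and $\sin u\,\partial_u$ generate an analytic action on $\R$ of the universal cover $\widetilde{SL}_2$ of $SL_2(\R)$. It is the lift of the M\"obius action on $\tan(u/2)$. Let $P_j$ be the right invariant field on $\widetilde{SL}_2$ which induces $\tilde\sigma_j\partial_u$, and let $dZ_t=P_0(Z_t)dt+\sum_jP_j(Z_t)\circ dW^j_t$ start from the identity. This process does not explode, since it lifts the solution of a linear matrix equation, and the group is diffeomorphic to $\R^3$. The process $Z_t\,u_0(T)$ solves \eqref{U}, so
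\begin{equation}\label{projective}
f_t(y)=G\big(y,\,Z_t\,u_0(t+y)\big).
\end{equation}

In the remaining case, all $U(T)$ with $T\in I$ solve the same scalar equation from the same initial value. They coincide with one scalar diffusion $Z$, and
\begin{equation}\label{onefactor}
F_t(T)=G(T-t,Z_t),\qquad T\in I.
\end{equation}

Finally, (B) implies (C), because smooth maps do not increase Hausdorff dimension.
\end{proof}

The implication (C)$\Rightarrow$(A) occupies the next three subsections.

\subsection{The Volatility Algebra: Joint Densities}
We identify a function $\xi$ on $D$ with the vector field $\xi\partial_p$ and put
\[ [\xi,\eta]=\xi\eta_p-\eta\xi_p,\qquad \delta\xi=-\xi_y+[\sigma_0,\xi]. \]
The derivation $\delta$ is the bracket with the field $\mu=-\partial_y+\sigma_0\partial_p$. Let $\g$ be the smallest real vector space which contains $\sigma_1,\dots,\sigma_n$ and is invariant under $\delta$ and under $[\sigma_j,\cdot\,]$, $j\ge1$. It is the ideal generated by the $\sigma_j$ in the Lie algebra generated by $\mu$ and the $\sigma_j$, so it is a Lie algebra. For an open interval $I\subset(0,\infty)$ let
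\[ \V_I=\left\{\,T\mapsto\xi(T,h(T))\ :\ \xi\in\g\,\right\}\subset C(I). \]
A price transformation is a change of coordinates on $D$. It preserves brackets, $\delta$ and $\dim\V_I$, and we denote the transformed algebra by $\g$ as well.

\begin{proposition}\label{density}
If $\dim\V_I\ge N$, there are $T_1,\dots,T_N\in I$ such that the vector $(F_t(T_1),\dots,F_t(T_N))$ has a Lebesgue density whenever $0<t<\min_iT_i$.
\end{proposition}

\begin{proof}
Choose the $T_i$ so that the vectors $(\xi(T_i,h(T_i)))_{i\le N}$, $\xi\in\g$, span $\R^N$, and fix $t$. Almost every path stays in a compact subset of $J$ up to time $t$. It is therefore enough to prove the claim after multiplying $\sigma$ by a smooth, compactly supported function of $p$ which equals one on an arbitrarily large compact subinterval of $J$.

Let $E^i_s>0$ be the derivative of $F_s(T_i)$ with respect to its initial value, and put
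\[ R_s(\xi)=\big(\xi(T_i-s,F_s(T_i))/E^i_s\big)_{i\le N},\qquad C_t=\sum_{j=1}^n\int_0^tR_s(\sigma_j)R_s(\sigma_j)^\top ds. \]
The Malliavin matrix of our vector is $\operatorname{diag}(E_t)\,C_t\operatorname{diag}(E_t)$. By the Bouleau--Hirsch criterion \cite[Theorem 2.1.2]{Nualart}, a density exists if $C_t$ is almost surely invertible.

The kernels of $C_s$ increase as $s\downarrow0$, and their union $K$ is deterministic by Blumenthal's law. Let $e\in K$. There is a stopping time $\varrho>0$, before which the cutoff has no effect, such that $e\cdot R_s(\sigma_j)=0$ on $[0,\varrho)$ for all $j\ge1$. On this interval It\^o's formula gives
\[ dR_s(\xi)=R_s(\delta\xi)\,ds+\sum_{j=1}^nR_s([\sigma_j,\xi])\circ dW^j_s . \]
Suppose that $e\cdot R(\xi)$ vanishes on $[0,\varrho)$. Then its martingale part vanishes, so $e\cdot R([\sigma_j,\xi])=0$ there, and consequently also $e\cdot R(\delta\xi)=0$. By induction $e\cdot R_0(\xi)=0$ for all $\xi\in\g$. Hence $e=0$.
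\end{proof}

A set of Hausdorff dimension less than $N$ is Lebesgue null in $\R^N$. Thus (C) implies $\dim\V_I<\infty$.

\subsection{Finite-dimensional Algebras: Global Normal Forms}
We use the following observation several times.
\begin{itemize}
\item[($*$)] Let $\mathcal W$ be a finite-dimensional space of continuous functions on a connected space, without a common zero. If $c$ is continuous and $c\,\mathcal W\subset\mathcal W$, then $c$ is constant.
\end{itemize}
Indeed, every value of $c$ is an eigenvalue of the matrix of multiplication by $c$ on $\mathcal W$.

\begin{proposition}\label{normalform}
The algebra $\g$ is finite-dimensional if and only if $\sigma$ is of linear or projective type.
\end{proposition}

\begin{proof}
For these types, $\g$ is contained in the span of $u$ and the components of $w$, or in $\Span\{1,\cos u,\sin u\}$. Conversely, let $\dim\g<\infty$.

\emph{Step 1: a nonzero $\delta$-invariant ideal of $\g$ has no common zero.} Let the column vector $\eta$ be a basis of the ideal. Then $[\sigma_j,\eta]=A_j\eta$ and $\delta\eta=A_0\eta$ with constant matrices. Multiplying the first relation by $\sigma_j$, summing over $j$ and dividing by $|\sigma|^2$, we find $\eta_p=B\eta$. The second relation then gives $\eta_y=B'\eta$. Here $B$ and $B'$ are smooth matrix functions on $D$. If $\eta$ vanished at one point, it would vanish on all of $D$.

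\emph{Step 2: $\g$ is not semisimple.} The last nonzero term $\mathfrak a$ of the derived series of the radical is an abelian ideal which is invariant under all derivations. Let $\eta$ be a basis of $\mathfrak a$ and fix $p_0\in J$. By Step 1, $u=\int_{p_0}^p|\eta(y,p')|^{-1}dp'$ is a price transformation. In this coordinate $\sum\eta_i^2=1$, and therefore
\begin{equation}\label{du}
\xi_u=\sum_i\eta_i\,[\eta_i,\xi]\qquad\text{for every function }\xi .
\end{equation}
In particular the elements of $\mathfrak a$ depend on $y$ only. Write $\mu=-\partial_y+m\,\partial_u$. Since $\delta\eta_i=-\eta_i'-m_u\eta_i$ belongs to $\mathfrak a$, we have $m=m_1(y)u+m_0(y)$. Replace $u$ by $\alpha_1(y)u+\alpha_0(y)$, where $\alpha_1>0$, $\alpha_1'=\alpha_1m_1$ and $\alpha_0'=\alpha_1m_0$. Now $\mu=-\partial_y$, and $\mathfrak a$ still consists of functions of $y$.

For $\xi\in\g$ we have $\xi_u\eta_i=[\eta_i,\xi]\in\mathfrak a$, so $\xi_u$ is constant by ($*$). Thus $\xi=au+v(y)$. The derivatives $v^{(k)}=(-\delta)^k\xi$, $k\ge1$, lie in $\g$, so $v$ is quasi-exponential. Hence $\sigma$ is of linear type.

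\emph{Step 3: $\g$ is semisimple.} Then $\delta=[\eta_*,\cdot\,]$ on $\g$ for some $\eta_*\in\g$, so all ideals are $\delta$-invariant. Fix a point of $D$ and consider orders of vanishing there in the variable $p$. The elements of infinite order form an ideal, which is zero by Step 1. Hence exactly $N=\dim\g$ orders occur. Order zero occurs, and the bracket with an element of order zero lowers a positive order by one. The orders are thus $0,\dots,N-1$. The bracket of elements of orders $N-1$ and $N-2$ has order $2N-4$, so $N\le3$. A semisimple algebra of dimension at most three with a subalgebra of codimension one, here the elements of positive order, is $\mathfrak{sl}_2(\R)$.

We can therefore choose a basis with the same brackets as $1,\cos u,\sin u$:
\[ [\eta_0,\eta_1]=-\eta_2,\qquad[\eta_0,\eta_2]=\eta_1,\qquad[\eta_1,\eta_2]=\eta_0 . \]
Any three functions satisfy $\eta_0[\eta_1,\eta_2]+\eta_1[\eta_2,\eta_0]+\eta_2[\eta_0,\eta_1]=0$, so $\eta_0^2=\eta_1^2+\eta_2^2$. As $\g$ has no common zero, $\eta_0$ never vanishes. Since $D$ is simply connected, $(\eta_1,\eta_2)=\eta_0(\cos\chi,\sin\chi)$ for an analytic function $\chi$. The third relation reads $\eta_0\chi_p=1$. So $u=\chi$ is a coordinate, in which the basis is $1,\cos u,\sin u$. Changing the sign of $\chi$ if necessary, we have $\chi_p>0$. Finally, $\tilde\sigma_0-\eta_*$ commutes with $1$ and with $\cos u$, so it is zero. Hence $\sigma$ is of projective type.
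\end{proof}

\subsection{From One Curve to the Whole Model: Rigidity}
We only know that $\g$ has finite dimension \emph{along the graph of $h$}. The next proposition shows that this is enough, unless that dimension is one. It does not use $\delta$, and we state it for a general algebra, with $\V_I$ defined as before.

\begin{proposition}\label{rigidity}
Let $\g$ be a Lie algebra of analytic functions on $I\times J$ under the bracket $[\cdot,\cdot]$, and let $h:I\to J$ be continuous. Suppose that $\V_I$ has no common zero and that $\V_{I'}$ has the same finite dimension $d\ge2$ for all open intervals $I'\subset I$. Then $\dim\g\le d+1$.
\end{proposition}

\begin{proof}
A bar denotes restriction to the graph of $h$. Let $\g_k$ consist of those $\xi\in\g$ for which $\overline{\partial_p^i\xi}=0$ for all $i<k$. Then $\dim\g/\g_1=d$. If $\xi\in\g_k$ with $k\ge1$ and $\eta\in\g$, then
\[ [\eta,\xi]\in\g_{k-1},\qquad\overline{\partial_p^{k-1}[\eta,\xi]}=\bar\eta\;\overline{\partial^k_p\xi}. \]
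Applying this $k$ times, we find that $c=\overline{\partial_p^k\xi}$ satisfies
\begin{equation}\label{product}
c\,v_1\cdots v_k\in\V_I\qquad\text{for all }v_1,\dots,v_k\in\V_I .
\end{equation}
For $k=1$, the function $c$ is constant by ($*$). Thus $\dim\g_1/\g_2\le1$.

Let $k\ge2$ and suppose that $c\not\equiv0$. Choose an interval $I'$ on which $c$ and some $v\in\V_I$ have no zeros. The space $\mathcal W=\V_{I'}/v$ has dimension $d$ and contains $1$. With $c'=cv^{k-1}$, \eqref{product} gives $c'w_1\cdots w_k\in\mathcal W$ for all $w_i\in\mathcal W$. Taking all but one of the $w_i$ equal to $1$, we see from ($*$) that $c'$ is a nonzero constant. Taking all but two equal to $1$, we see that $\mathcal W$ is closed under multiplication. By ($*$) it consists of constants, contrary to $d\ge2$.

Hence $\g_2=\g_3=\cdots$. An element of $\g_2$ vanishes to infinite order in $p$ along the graph, and is zero by analyticity.
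\end{proof}

We return to the volatility algebra and treat dimension one.

\begin{proposition}\label{rankone}
If $\dim\V_I=1$ for some open interval $I$, and $\dim\g>1$, then $\sigma$ is autonomous.
\end{proposition}

\begin{proof}
Use the coordinate $u=\int_{p_0}^p|\sigma(y,p')|^{-1}dp'$. Write $\mu=-\partial_y+m\,\partial_u$, and let $\theta$ be the transformed initial curve on $I$. Since $\sum_{j\ge1}\tilde\sigma_j^2=1$, the one-dimensional space $\V_I$ consists of the constants. So every element of $\g$ is constant on the graph of $\theta$. Identity \eqref{du} holds with the $\tilde\sigma_j$ in place of the $\eta_i$. By induction, $\partial_u^k\xi$ is a polynomial in elements of $\g$ for all $\xi\in\g$ and $k\ge0$. It too is constant on the graph.

If these constants were zero for all $\xi$ and all $k\ge1$, every $\xi\in\g$ would be constant over $I$, hence on $D$, contrary to $\dim\g>1$. So there is an analytic function which is constant on the graph and has a nonzero $u$-derivative there. By the implicit function theorem, $\theta$ is analytic on $I$.

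Over $I$, pass to the coordinate $u'=u-\theta(y)$. The Taylor coefficients in $u'$ of each $\xi\in\g$ at $u'=0$ do not depend on $y$, so $\xi$ is a function of $u'$ alone. The drift is now
\[ \tilde m(y,u')=m(y,u'+\theta(y))+\theta'(y). \]
As $\delta\xi=[\tilde m,\xi]$ does not depend on $y$ either, we have $[\tilde m_y,\xi]=0$ for all $\xi\in\g$. If $\tilde m_y(y_1,\cdot)$ were nonzero on some interval, all $\xi$ would be constant multiples of it there, and analyticity would give $\dim\g=1$. Hence $\tilde m_y=0$. At $u=0$, that is, at $p=p_0$, this reads
\[ \theta''(y)+m_u(y,0)\,\theta'(y)+m_y(y,0)=0,\qquad y\in I. \]
This linear equation has analytic coefficients on all of $(0,\infty)$, so $\theta$ extends to an analytic solution $\hat\theta$ on $(0,\infty)$. Under the price transformation $\chi=u-\hat\theta(y)$, the functions $\partial_y\tilde\sigma_j$, $j=0,\dots,n$, vanish over $I$. They vanish everywhere by analyticity.
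\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{main}]
Assume (C), so that $\dim\V_I<\infty$. Only this inequality is used from here on. If $\dim\g<\infty$, we apply Proposition \ref{normalform}. Suppose that $\dim\g=\infty$, and choose an open interval $I'\subset I$ for which $\dim\V_{I'}$ is minimal. All its subintervals give the same dimension, and $\V_{I'}$ has no common zero because $\sigma\ne0$. By Proposition \ref{rigidity} this dimension is one. By Proposition \ref{rankone}, $\sigma$ is autonomous.

Take \emph{any} price transformation with autonomous coefficients. The elements of $\g$ are then analytic functions of $u$. If $u_0$ were not constant on $I$, its range would contain an interval, and $\xi\mapsto\xi\circ u_0$ would embed $\g$ in $\V_I$. This is impossible, so (A) holds.
\end{proof}

Theorem \ref{main} contains a zero-one law. Either the curve is almost surely given by \eqref{linear}, \eqref{projective} or \eqref{onefactor}, or it almost surely misses any prescribed finite-dimensional set.

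We add two comments on the assumptions. First, the proof of (C)$\Rightarrow$(A) does not need part (3) of Assumption \ref{A1}. If prices can leave $J$, the cutoff in Proposition \ref{density} gives absolute continuity on the event that the $N$ contracts have not yet done so. The implication then holds for events on which the contracts in $I$ stay in $J$ up to $t_0$.

Second, Propositions \ref{density} and \ref{normalform} hold for a nowhere vanishing $C^\infty$ volatility, with $C^\infty$ price transformations. Such a volatility is therefore of linear or projective type if every smooth initial curve has a realization, for all $t_0$ and $I$, of dimension at most a fixed $d$. Indeed, $d+1$ independent elements of $\g$ would have a nonzero determinant at $d+1$ points with distinct $y$-coordinates, and a curve through these points would contradict Proposition \ref{density}. Analyticity is what allows us to work with a single curve.

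\subsection{Interpretation of the Normal Forms}
A common way to specify a model is to choose a scalar local volatility for each contract and a deterministic correlation between contracts. In this case the list becomes much shorter.

\begin{corollary}\label{gauss}
Let Assumption \ref{A1} hold and let $\sigma(y,p)=|\sigma(y,p)|\,\rho(y)$, where the unit vector $\rho$ is not constant. The statements of Theorem \ref{main} hold if and only if $\sigma$ is of linear type with $a=0$. In that case there is a nondecreasing function $g$ such that, with $q(y)=\int_0^y|v|^2$,
\begin{equation}\label{bass}
\begin{split}
f_t(y)&=G\Big(y,\,u_0(t+y)+\int_0^tv(y+t-s)\cdot dW_s\Big),\\
G(y,u)&=\frac1{\sqrt{2\pi}}\int_\R g\big(u+\sqrt{q(y)}\,z\big)e^{-z^2/2}\,dz .
\end{split}
\end{equation}
If moreover $\sigma(y,p)=s(p)\lambda(y)$ with $s>0$, the statements hold if and only if $ss''$ equals a constant $c$ and the components of $\lambda(y)\exp\big(-\frac c2\int_1^y|\lambda|^2\big)$ are quasi-exponential.
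\end{corollary}

\begin{proof}
A price transformation does not change the direction $\rho(y)$ of $(\sigma_1,\dots,\sigma_n)$. This rules out the autonomous and projective types. For the linear type, $au+v(y)$ is parallel to $\rho(y)$ for all $u$ in an interval. So $a$ is parallel to $\rho(y)$ for every $y$, and $a=0$.

Now $U_t(T)$ is a nondegenerate Gaussian variable with values in the interval $\chi(T-t,J)$, so $G$ is defined on $(0,\infty)\times\R$. By \eqref{link}, $G_y=\frac12|v|^2G_{uu}$. Thus $G_u$ is a positive solution of the heat equation in the time variable $q$. By Widder's theorem \cite{Widder}, it is the convolution of the heat kernel with a positive measure. Let $g$ be a distribution function of this measure. The integral in \eqref{bass} converges by Fubini's theorem. Its difference from $G$ solves the heat equation and does not depend on $u$, so it is a constant, which we absorb in $g$.

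In the separable case, for any function $w$ of $y$,
\[ \delta(ws)=\left(-w'+\tfrac12|\lambda|^2w\,ss''\right)s . \]
The linear type with $a=0$ has an abelian algebra, and $[\sigma_j,\delta\sigma_j]=0$ for all $j$ forces $(ss'')'=0$. If $ss''=c$, then $\g$ is spanned by the functions $s\,(\partial_y-\frac c2|\lambda|^2)^k\lambda_j$. It is finite-dimensional exactly under the stated condition.
\end{proof}

By \eqref{bass}, the price of each contract is a time-changed Bass martingale \cite{Bass}, and the spot price is $g$ of a Gaussian variable. Such structural models, with $g$ playing the role of a supply curve, were proposed on economic grounds in \cite{Barlow}. Under the assumptions of the corollary, finite dimension forces this form. A linear $g$ gives the additive Gaussian models of \cite{BL}, and an exponential $g$ gives the lognormal models. Taking for $g$ the normal distribution function gives multi-factor versions of the example in \cite{KX}. For constant elasticity of variance, $s(p)=p^\gamma$, the product $ss''$ is constant only if $\gamma\in\{0,1\}$. For any other exponent and nonconstant $\rho$, the curve almost surely avoids each finite-dimensional set for as long as prices stay in $(0,\infty)$.

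The linear type with $a\ne0$ includes all volatilities $\sigma_j=a_jp+b_j(y)$ with quasi-exponential $b_j$. The projective type also occurs among very well behaved models.

\begin{example}
Let $n=1$, $J=\R$ and
\[ G(u)=\int_0^ue^{2\cos z}\,dz,\qquad\sigma=G'\circ G^{-1}. \]
This volatility is positive, analytic and periodic, so Assumption \ref{A1} holds for every continuous $h$. Equation \eqref{link} holds with $\tilde\sigma_1=1$ and $\tilde\sigma_0=\sin u$. Hence $\g=\Span\{1,\cos u,\sin u\}$. This algebra is not solvable, so no price transformation makes the model linear. If $h$ is not constant on $I$, then $\dim\V_I=3$. By Proposition \ref{density}, the three factors in \eqref{projective} are all needed, although there is only one Brownian motion.
\end{example}

\subsection{Seasonal and Stochastic Volatility: A Local Classification}
Proposition \ref{rigidity} does not rely on time homogeneity. In this subsection we drop Assumption \ref{A1} and consider, for $t\le t_0$ and $T$ in an open interval $I\subset(t_0,\infty)$,
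\begin{equation}\label{LSV}
dZ_t=b_0(Z_t)\,dt+\sum_{j=1}^nb_j(Z_t)\circ dW^j_t,\qquad dF_t(T)=\sigma(Z_t,T,F_t(T))\cdot dW_t,
\end{equation}
with $Z_0=z_0$ and $F_0=h$. The factor $Z$ lives in an open set $B\subset\R^m$, and calendar time may be one of its coordinates.

\begin{theorem}\label{SV}
Let $b_j$, $\sigma$ and $h$ be analytic on $B$, $B\times I\times J$ and $I$, respectively. Suppose that the Lie algebra generated by $b_0,\dots,b_n$ spans $\R^m$ at $z_0$, that \eqref{LSV} has a solution up to $t_0$, and that statement (C) of Theorem \ref{main} holds. Then every $T_0\in I$ outside a discrete subset of $I$ has a neighbourhood on which, up to a positive stopping time,
\[ F_t(T)=G(Z_t,T,U_t(T)). \]
Here $G$ is analytic with $G_u\ne0$, and $U_t(T)$ has one of the three forms
\[ M_tu_0(T)+Y_t\cdot w(T),\qquad Y_t\,u_0(T)\ \text{ with }Y_t\in\widetilde{SL}_2,\qquad Y_t\in\R . \]
The functions $u_0$ and $w$ are deterministic, and the new variables together with $Z$ solve a finite-dimensional equation with analytic coefficients.
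\end{theorem}

\begin{proof}
Put $L_j=b_j+\sigma_j\partial_p$ for $j=0,\dots,n$, where $\sigma_0=-\frac12\sum_{j\ge1}L_j\sigma_j$. Let $\mathfrak L$ be the Lie algebra generated by these fields. Take those of its elements whose $B$-component vanishes at $z_0$, and restrict them to $z=z_0$. They form a Lie algebra $\mathfrak k$ of analytic functions on $I\times J$. Let $\V$ be its restriction to the graph of $h$, and $d=\dim\V$.

\emph{Step 1: $d<\infty$.} The ideal $\mathfrak L_0$ generated by $L_1,\dots,L_n$ has codimension at most one in $\mathfrak L$. If $d>N$, we can therefore choose $T_1,\dots,T_N$ such that the values of $\mathfrak L_0$ at the starting point of $(Z,F(T_1),\dots,F(T_N))$ include $\{0\}\times\R^N$. Repeat the proof of Proposition \ref{density} with the Jacobian matrix of this process in place of $\operatorname{diag}(E_s)$. It shows that the range of $C_{t_0}$ contains $\{0\}\times\R^N$. The Jacobian preserves this subspace, since the equation for $Z$ does not involve $F$. So $(F_{t_0}(T_i))_{i\le N}$ has an invertible Malliavin matrix and a density. For large $N$ this contradicts (C).

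\emph{Step 2: a chart.} Choose $K_1,\dots,K_m\in\mathfrak L$ whose $B$-components form a basis at $z_0$. Let $\Phi_\epsilon=e^{\epsilon_1K_1}\circ\dots\circ e^{\epsilon_mK_m}$ be the composition of their flows. The map $(\epsilon,T,p)\mapsto\Phi_\epsilon(z_0,T,p)$ is an analytic chart near $(z_0,T_0,h(T_0))$. It preserves $T$, and $z$ depends on $\epsilon$ only. In this chart $L_j=\sum_ic_{ij}(\epsilon)\partial_{\epsilon_i}+\tilde\sigma_j(\epsilon,T,p)\partial_p$. Applying $d\Phi_\epsilon^{-1}$ gives
\[ \tilde\sigma_j(\epsilon,\cdot)\,\partial_p=\Big(\Phi_\epsilon^*L_j-\sum_ic_{ij}(\epsilon)\,\big(e^{\epsilon_{i+1}K_{i+1}}\circ\dots\circ e^{\epsilon_mK_m}\big)^*K_i\Big)\Big|_{z=z_0}. \]
The Taylor coefficients in $\epsilon$ of these pullbacks are multiples of iterated brackets, so they lie in $\mathfrak L$. The left side has no $B$-component. Hence every Taylor coefficient of $\tilde\sigma_j$ in $\epsilon$ belongs to $\mathfrak k$. Let $U$ denote the price in this chart, after the further change of variable made in each case below.

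\emph{Step 3: $d\le1$.} If $d=0$, the $\tilde\sigma_j$ vanish on the graph, so $U_t=h$, which is of the first form. If $d\ge1$, we discard the common zeros of $\V$, a discrete set. Let $d=1$, choose $\eta\in\mathfrak k$ with $\eta(T_0,h(T_0))\ne0$, and use the coordinate $u=\int_{h(T)}^pdp'/\eta$. Every $\xi\in\mathfrak k$ is constant on $u=0$, and $\xi_u=[\eta,\xi]\in\mathfrak k$. So the elements of $\mathfrak k$, and with them the $\tilde\sigma_j$, do not depend on $T$. Since $U_0=0$, we obtain the third form.

\emph{Step 4: $d\ge2$.} The elements of $\V$ are analytic, so Proposition \ref{rigidity} applies near $T_0$ and gives $\dim\mathfrak k<\infty$. By Step 2, $\tilde\sigma_j(\epsilon,\cdot)\in\mathfrak k$. An ideal of $\mathfrak k$ which vanishes on the graph vanishes there to infinite order, by the bracket formula in the proof of Proposition \ref{rigidity}, and is zero. So each nonzero ideal has only a discrete set of common zeros on the graph.

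If $\mathfrak k$ is not semisimple, discard the common zeros of a nonzero abelian ideal $\mathfrak a$, and choose $u$ so that an element of $\mathfrak a$ becomes $1$. Then $\mathfrak a$ consists of functions of $T$, and by ($*$) every element of $\mathfrak k$ has the form $au+v(T)$. If $\mathfrak k$ is semisimple, discard the common zeros of its finitely many nonzero ideals. No nonzero element then has infinite order at $(T_0,h(T_0))$, and Step 3 of Proposition \ref{normalform} gives $\mathfrak k=\Span\{1,\cos u,\sin u\}$ near this point.

Thus either $\tilde\sigma_j=a_j(z)u+\beta_j(z)\cdot w(T)$ for all $j$, or all $\tilde\sigma_j$ are combinations of $1,\cos u,\sin u$ with coefficients depending on $z$. Write $dW^0=dt$. In the first case take $dM=\sum_{j\ge0}a_j(Z)M\circ dW^j$ and $dY=\sum_{j\ge0}(a_j(Z)Y+\beta_j(Z))\circ dW^j$, with $M_0=1$ and $Y_0=0$. In the second take the right invariant equation on $\widetilde{SL}_2$ with coefficients depending on $Z$. In all cases we stop when the finite-dimensional state leaves a small neighbourhood of its initial value.
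\end{proof}

The first case in Step 4 has the constant direction volatility of \cite{BL}, with factor dependent coefficients. It differs from it by a common multiplicative term and by the function $G$.

\section{Portfolio Optimization: When Finitely Many State Variables Suffice}

We return to the market of Section 2. A realization of the curve clearly yields a reduction of the portfolio problem. One might hope for a cheaper reduction, since the investor only needs to follow the single price $f_t(y_*)$. The next theorem shows that this gives no further models.

\begin{theorem}\label{portfolio}
Let Assumptions \ref{A1} and \ref{A2} hold, and put $I_*=(y_*,y_*+\tau)$.
\begin{itemize}
\item[(1)] The portfolio problem has a finite-dimensional reduction if and only if statement (A) of Theorem \ref{main} holds with $I=I_*$.
\item[(2)] In that case, let $Z$ be the state in \eqref{linear}, \eqref{projective} or \eqref{onefactor}. For every utility function, $V_t(x)$ is a function of $(t,x,Z_t)$ and $X^*_t$ is a function of $(t,\zeta_t,Z_t)$.
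\item[(3)] Otherwise there is no classical finite-dimensional solution, for any utility function and any initial wealth.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Sufficiency in (1), and (2).} For the linear and projective types, \eqref{linear} and \eqref{projective} express $f_t(y_*)$ as a regular function of $(t,Z_t)$. In the remaining case the scalar diffusion $Z$ exists on $[0,\tau]$, because $I_*$ contains maturities beyond $\tau$, and $f_t(y_*)=G(y_*,Z_t)$. Hence $\psi_t=\Psi(t,Z_t)$. Under $\mathbf P$,
\[ dZ_t=(\beta+\kappa\Psi)(t,Z_t)\,dt+\kappa(t,Z_t)\,d\hat W_t,\qquad d\zeta_t=-\zeta_t\big(r\,dt+\Psi(t,Z_t)\cdot d\hat W_t\big). \]
The conditional law of $\zeta_\tau/\zeta_t$ given $\mathcal F_t$ thus depends on $(t,Z_t)$ only. Now (2) follows from \eqref{dual} and the martingale property of $\zeta X^*$.

\emph{Necessity in (1).} Let $\psi_s=\Psi(s,Z_s)$ with $Z$ of dimension $d$. Fix $t\in(0,\tau)$ and put $I=(y_*+t,y_*+\tau)$. We claim that $\dim\V_I\le d$. If not, Proposition \ref{density} gives $T_1,\dots,T_{d+1}\in I$ such that $\mathbf F=(F_t(T_i))_{i\le d+1}$ has a density. Contract $T_i$ becomes the benchmark at time $s_i=T_i-y_*\in(t,\tau)$, so
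\[ \psi(F_{s_i}(T_i))=\Psi(s_i,Z_{s_i}). \]
Some component of $\psi$ is a nonconstant analytic function. The interval $J$ is the union of its countably many critical points and of countably many open intervals on which it has a smooth inverse. Consequently there are smooth functions $g_i$ on open subsets of $\R^d$, and an event $A$ of positive probability, such that $F_{s_i}(T_i)=g_i(Z_{s_i})$ on $A$ for all $i$.

After shrinking $A$, the paths of $(s,Z_s)$ and of $F_s(T_i)$, $s\le s_i$, stay on $A$ in fixed compact subsets of the domains of their coefficients. Cut off the coefficients outside these sets. The modified equations have coefficients with bounded spatial derivatives of all orders, so they generate stochastic flows of smooth diffeomorphisms \cite[Theorem 4.6.5]{Kunita}. Let $\Lambda_i$ and $\Phi_i$ be the flows of $Z$ and of $F(T_i)$ from time $t$ to time $s_i$. On $A$ we have
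\begin{equation}\label{pullback}
F_t(T_i)=\Phi_i^{-1}\big(g_i(\Lambda_i(Z_t))\big),\qquad i=1,\dots,d+1 .
\end{equation}
The flows depend only on the increments of $W$ after $t$, so under $\mathbf Q$ they are independent of $(\mathbf F,Z_t)$. By Fubini's theorem, there is a fixed realization of the flows for which \eqref{pullback} has positive probability. Then, with positive probability, $\mathbf F$ lies in the image of an open subset of $\R^d$ under a deterministic smooth map into $\R^{d+1}$. This image is Lebesgue null, which is a contradiction.

So $\dim\V_I<\infty$. If $\dim\g<\infty$, then $\sigma$ is of linear or projective type. Otherwise the necessity proof of Theorem \ref{main} shows that $\sigma$ is autonomous and that $u_0$ is constant on $I$ for every transformation with autonomous coefficients. We fix one such transformation and let $t\downarrow0$.

\emph{Proof of (3).} Suppose that a classical finite-dimensional solution exists. By \eqref{dual}, $\ell_0\zeta_t=V_x(t,X^*_t,Z_t)$. Comparing the $d\hat W$ terms on both sides gives
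\[ \psi_t=\Psi(t,X^*_t,Z_t),\qquad\Psi=-\frac{V_{xx}\,\pi^*+\kappa^\top\nabla_zV_x}{V_x}. \]
The function $\Psi$ is regular on the open set $\{V_x>0\}$, which contains the paths. Substituting $d\hat W=dW-\Psi\,dt$ in the equations for $X^*$ and $Z$, we see that $(X^*,Z)$ is a diffusion in the sense of \eqref{diffusion}. The problem therefore has a finite-dimensional reduction, and (1) gives statement (A).
\end{proof}

In the situation of (2), the optimal exposure is implemented with $n$ rolling contracts by $\gamma^*_t=\Theta_t^{-1}\pi^*_t$. For the linear and projective types, $\Theta_t$ is also a function of $(t,Z_t)$.

We close with a two-factor specification of the kind used in energy markets. Let
\[ \sigma(y,p)=s(p)\,\lambda(y),\qquad\lambda(y)=(c_1,\;c_2e^{-\alpha y}), \]
with $c_1,c_2,\alpha>0$ and $s>0$. Suppose that Assumption \ref{A1} and part (1) of Assumption \ref{A2} hold. Any two distinct rolling maturities complete the market. We apply Corollary \ref{gauss}. If $ss''=c$, the first component of $\lambda\exp(-\frac c2\int|\lambda|^2)$ is a multiple of
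\[ \exp\Big(-\frac{c\,c_1^2}{2}\,y+\frac{c\,c_2^2}{4\alpha}\,e^{-2\alpha y}\Big). \]
Quasi-exponential functions are entire of exponential type, so we must have $c=0$. The portfolio problem therefore has a finite-dimensional reduction if and only if $s$ is affine. The choice $s=1$ is the two-factor model of \cite{BL}. The choice $s(p)=p$ gives
\[ f_t(y)=\exp\left(u_0(t+y)+\tfrac12q(y)+Y^1_t+e^{-\alpha y}Y^2_t\right), \]
with the same long term factor $dY^1=c_1dW^1$ and short term factor $dY^2=-\alpha Y^2dt+c_2dW^2$. For $s(p)=1+\varepsilon\tanh p$ with $0<\varepsilon<1$, however small $\varepsilon$ is, no initial curve and no utility function admit a classical finite-dimensional solution.

\end{document}
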